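# A short proof of a corrected projection bound for high-dimensional data with missing entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Xie, Huang and Willett on change-point detection with missing data. That theorem bounds the change in the subspace coefficients of a noisy vector when only some of its entries are observed. It is false as printed, because its noise term must grow with both the subspace dimension and the confidence level. We give counterexamples, and then a short, self-contained proof of a corrected theorem. The corrected theorem has the same success probability, a smaller approximation term, and a noise term of optimal order. It drops one of the two sample size conditions, and makes explicit a restriction on a parameter that the original proof also needs. The proof iterates two elementary one-step inequalities. It uses neither the matrix Bernstein inequality, nor the Golden–Thompson or Lieb theorems behind it, nor McDiarmid's inequality.

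## I. Introduction

High-dimensional data often lie near a low-dimensional subspace, and are then summarized by their coefficients in a basis of that subspace. If entries are missing, the coefficients can be fitted by least squares on the entries that remain. Xie, Huang and Willett [1] use this fit in their tracking algorithm MOUSSE. Their Theorem 1 bounds its distance from the complete-data fit.

No proof of that theorem in its printed form is possible, as Section V shows. We therefore determine what the bound should be, and prove the corrected bound from first principles.

### A. Related work

The proof in [1] rests on two lemmas of Balzano, Recht and Nowak [2]. One controls a sampled Gram matrix through the noncommutative Bernstein inequality. The other controls a random vector through a second moment calculation and McDiarmid's inequality. A Gaussian determinant calculation then treats the noise. We keep the algebraic decomposition of the error from [1] and replace these three steps.

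Sharper tools are available for the first two steps. Tropp [3, Lemma 3.4] bounds the Gram matrix using the trace exponential method of Ahlswede and Winter [4]. Cohen, Davenport and Leviatan [5] analyze randomly sampled least squares with the same matrix Chernoff inequality. The standard proofs of that inequality use the Golden–Thompson inequality or Lieb's concavity theorem. We also use the trace exponential, and we obtain the same lower tail as [3]. Only rank-one updates occur here, however, and for these a scalar differential inequality suffices.

For the random vector, we take the hyperbolic cosine potential from Pinelis [6]; see also Kallenberg and Sztencel [7]. We bound it by the chord argument of Hoeffding [8]. The comparison of sampling with and without replacement is also from [8], and Gross and Nesme [9] pointed out its use for matrices. None of the resulting tail bounds is claimed as new, and all are proved below.

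### B. Contributions and paper organization

We provide (a) counterexamples to the printed theorem, (b) a corrected theorem with a matching lower bound on its noise term, and (c) a proof that imports no concentration theorem. Its tools are the inequalities of Markov, Jensen and Hölder, the derivative of the matrix exponential, and the chi-square moment generating function.

Section II fixes the model and recalls the printed claim. Section III presents the one-step inequalities, Section IV states the results, and Section V gives the counterexamples. Proofs are in the appendices.

## II. Problem Formulation

Let $U\in\mathbb R^{D\times d}$ have orthonormal columns and rows $u_1^\top,\dots,u_D^\top$. Fix $v,c\in\mathbb R^D$, and let $x=v+w$ with $w\sim\mathcal N(0,\sigma^2I)$.

We observe $x$ on a uniformly random subset $\Omega\subseteq\{1,\dots,D\}$ of size $m$, independent of $w$. The law of $\Omega$ is left implicit in [1]. There $\Omega$ is a subset, as the noise calculation requires, and uniform sampling is inherited from [2].

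Let $\mathcal P_\Omega$ be the $m\times D$ selection matrix, and write $U_\Omega=\mathcal P_\Omega U$. Define
$$
G=U_\Omega^\top U_\Omega=\sum_{i\in\Omega}u_iu_i^\top,\qquad
\beta=U^\top(x-c),\qquad
\beta_\Omega=G^{-1}U_\Omega^\top\mathcal P_\Omega(x-c).
$$
Every upper bound involving $\beta_\Omega$ includes the assertion that $G$ is invertible. For $0<\varepsilon<1/3$ and $0<\ell<1$, put
$$
\kappa=\max_i\|u_i\|^2,\qquad \mathsf{coh}(U)=\frac{\kappa D}{d},\qquad \rho=\frac{D}{(1-\ell)m}>1,
$$
$$
q=(I-UU^\top)(v-c),\qquad
\theta=\frac{\|q\|_\infty}{\|q\|}\sqrt{2D\log(1/\varepsilon)},
$$
with $\theta=0$ if $q=0$.

Theorem 1 of [1] assumes the two conditions
$$
m\ge\tfrac83\,\mathsf{coh}(U)\,d\log(2d/\varepsilon), \tag{1}
$$
$$
m\ge\frac43\,\frac{D}{(1-\ell)\log(2D/\varepsilon)}. \tag{2}
$$
It claims that, with probability at least $1-3\varepsilon$,
$$
\|\beta_\Omega-\beta\|^2\le
\frac{2(1+\theta)^2}{(1-\ell)^2}\,\frac dm\,\mathsf{coh}(U)\|q\|^2+\frac{64}{9}\sigma^2\rho^2. \tag{3}
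$$

The parameter $\ell$ enters the proof in [1] through the estimate $\|G^{-1}\|_2\le\rho$, quoted from [2, Lemma 3]. In that lemma the parameter is not free. It equals
$$
\ell_0=\sqrt{\frac{8\,\mathsf{coh}(U)\,d\log(2d/\varepsilon)}{3m}},
$$
so the quotation is justified only for $\ell\ge\ell_0$. Condition (1) says that $\ell_0\le1$.

## III. One-Step Inequalities

The first lemma reduces a bound for the whole sample to a bound for a single random entry.

**Lemma 1** (after Hoeffding [8]). *Let $X_1,\dots,X_D$ belong to a finite-dimensional real vector space, and let $\Phi\ge0$ be a convex function on that space. Suppose that $a\ge0$ and*
$$
\frac1D\sum_{i=1}^D\Phi(S+X_i)\le a\,\Phi(S)\quad\text{for all }S.
$$
*Then $\mathbb E\,\Phi\big(\sum_{i\in\Omega}X_i\big)\le a^m\Phi(0)$.*

We apply it to two functions.

**Lemma 2.**

*(a) The function $M\mapsto\operatorname{tr}e^M$ is convex on symmetric $d\times d$ matrices. For every such $M$ and every $t\ge0$,*
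$$
\frac1D\sum_{i=1}^D\operatorname{tr}e^{M-tu_iu_i^\top}
\le\Big(1-\frac{1-e^{-\kappa t}}{\kappa D}\Big)\operatorname{tr}e^M.
$$

*(b) The function $S\mapsto\cosh\|S\|$ is convex on $\mathbb R^d$. If $\sum_{i=1}^DX_i=0$ and all $\|X_i\|\le b$, then for every $S$,*
$$
\frac1D\sum_{i=1}^D\cosh\|S+X_i\|\le\cosh b\,\cosh\|S\|.
$$

Both lemmas are proved in Appendix A.

## IV. Performance Analysis

### A. Missing data

Define the chi-square quantile $Q_d(\delta)$ by $\mathbb P\{\chi_d^2>Q_d(\delta)\}=\delta$. Since $\mathbb E\,e^{3\chi_d^2/8}=2^d$, Markov's inequality gives
$$
Q_d(\varepsilon/2)\le\tfrac83\log(2^{d+1}/\varepsilon). \tag{4}
$$

**Theorem 1.** *Assume (1), and let $\min\{\ell_0,3/4\}\le\ell<1$. With probability at least $1-3\varepsilon$,*
$$
\|\beta_\Omega-\beta\|^2\le
\frac{2\theta^2}{(1-\ell)^2}\,\frac dm\,\mathsf{coh}(U)\|q\|^2
+2\sigma^2(\rho-1)\,Q_d(\varepsilon/2). \tag{5}
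$$

The proof is in Appendix B. Compared with (3), the first term has $\theta^2$ in place of $(1+\theta)^2$, and condition (2) is not needed. In particular, (5) implies (3) when $\sigma=0$.

The range of $\ell$ contains every value for which [2, Lemma 3] supports the argument in [1]. For smaller $\ell$, applying Theorem 1 at $3/4$ gives the first term of (3) up to a factor of $16$. We do not decide whether that factor can be removed.

### B. Recovering the printed bound

**Corollary 1.** *Under the hypotheses of Theorem 1, the printed bound (3) holds with probability at least $1-3\varepsilon$ whenever*
$$
Q_d(\varepsilon/2)\le\frac{32\rho^2}{9(\rho-1)}. \tag{6}
$$

This follows by comparing the noise terms in (3) and (5). Two cases are worth recording.

First, $\rho^2/(\rho-1)\ge4$ and $Q_3(0.005)\approx12.84<128/9$. Hence (6) holds for all $d\le3$ and $\varepsilon\ge0.01$. This covers the values of $d$ reported in the experiments of [1].

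Second, by (4), condition (6) holds if
$$
m\le\frac43\,\frac{D}{(1-\ell)\log(2^{d+1}/\varepsilon)}.
$$
This is (2) with the inequality reversed and $2^d$ replacing $D$ inside the logarithm. Under (2) as printed, the noise term in (5) is instead at most $4\sigma^2\log(2D/\varepsilon)\log(2^{d+1}/\varepsilon)$.

### C. Optimality of the noise term

**Theorem 2.** *Let $\sigma>0$, $\mathsf{coh}(U)=1$, $m\le D/4$ and $k=\lceil d/2\rceil$. For every $v$, every $\Omega$ with $G$ invertible, and every $s>0$,*
$$
\mathbb P\Big\{\|\beta_\Omega-\beta\|^2>\frac{\sigma^2D}{4m}\,s\ \Big|\ \Omega\Big\}\ge\mathbb P\{\chi_k^2>s\}.
$$

The proof is in Appendix C. In this setting, any bound that holds with probability $1-3\varepsilon$ must be at least $\sigma^2DQ_k(3\varepsilon)/(4m)$, even when $q=0$.

Chebyshev's inequality gives
$$
\mathbb P\{\chi_k^2>k/2\}\ge1-8/k. \tag{7}
$$
Also, $\mathbb P\{\chi_k^2>s\}\ge\mathbb P\{\chi_2^2>s\}=e^{-s/2}$ for $k\ge2$. Thus, for $d\ge32$ and $\varepsilon\le1/6$,
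$$
Q_k(3\varepsilon)\ge\max\{d/4,\ 2\log(1/(3\varepsilon))\}.
$$
The noise term must therefore have order at least $\sigma^2(D/m)(d+\log(1/\varepsilon))$. By (4), Theorem 1 with $\ell=3/4$ attains this order.

## V. Counterexamples

### A. Large intrinsic dimension

Take
$$
d=10^4,\quad m=10^6,\quad D=4\cdot10^6,\quad \varepsilon=0.1,\quad \sigma=1,\quad v=c.
$$
Form $U$ by stacking $400$ copies of $I_d/20$, so that $\mathsf{coh}(U)=1$. The right side of (1) is below $3.3\cdot10^5$, so (1) holds. Condition (2) holds for all $\ell\le0.7$, including $\ell_0\approx0.57$.

For every $\ell$ satisfying (2), we have $\rho\le\frac34\log(2D/\varepsilon)$. The right side of (3) is then at most
$$
4\log^2(8\cdot10^7)<1325.
$$
Yet by Theorem 2 and (7), whenever $G$ is invertible, $\|\beta_\Omega-\beta\|^2>2500$ with conditional probability above $0.998$. By (9) below, $G$ is invertible with probability at least $0.95$.

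Hence (3) fails with probability above $0.94$, whereas the claim allows $0.3$. This happens for every admissible $\ell$, however singular $G$ is treated. Since $\theta$ is unchanged by scaling $q$, it also happens for small nonzero $q$.

### B. High confidence

The claim fails for $d=1$ as well. Let $D$ be even, $U=D^{-1/2}(1,\dots,1)^\top$, $m=D/2$, $\ell=1/2$, $\sigma=1$ and $v=c$. Then $G=1/2$ for every $\Omega$, and (8) below gives $\beta_\Omega-\beta\sim\mathcal N(0,1)$.

The right side of (3) equals $1024/9$. Fix $\varepsilon<\frac13\mathbb P\{\chi_1^2>1024/9\}$. For all large $D$, conditions (1), (2) and $\ell\ge\ell_0$ hold, but (3) fails with probability greater than $3\varepsilon$.

### C. Source of the discrepancy

The examples correspond to two steps in Appendix C of [1]. First, for a positive definite $d\times d$ matrix $A$, the quantity $(\det A)^{-1/2}$ is bounded there by $D\lambda_{\min}(A)^{-1/2}$. The valid general bound is $\lambda_{\min}(A)^{-d/2}$. Second, a threshold $2\tau^2\sigma^2$ is derived with $\tau=\log(2D/\varepsilon)$, and $\tau$ is then replaced by the smaller number $4\rho/3$.

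## VI. Conclusions

The missing-data bound of [1] needs a noise term of order $\sigma^2(D/m)(d+\log(1/\varepsilon))$. With this correction, and with $\ell$ tied to the sample size as in [2], it follows from two one-step inequalities and a covariance identity. The same argument improves the approximation term and removes the requirement that $m$ be of order at least $D/\log D$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,D\}$. Complete the set of drawn values to a set $\Omega$ of size $m$, uniformly at random.

This construction is invariant under permutations of $\{1,\dots,D\}$. So $\Omega$ is uniform and, given $\Omega$, each $i_j$ is uniform on $\Omega$. Therefore $\mathbb E[\sum_jX_{i_j}\mid\Omega]=\sum_{i\in\Omega}X_i$. Jensen's inequality, followed by $m$ applications of the hypothesis, gives
$$
\mathbb E\,\Phi\Big(\sum_{i\in\Omega}X_i\Big)\le\mathbb E\,\Phi\Big(\sum_{j=1}^mX_{i_j}\Big)\le a^m\Phi(0).\qquad\blacksquare
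$$

*Proof of Lemma 2(a).* For any orthonormal basis $(y_j)$, Jensen's inequality gives $\operatorname{tr}e^M\ge\sum_j\exp(y_j^\top My_j)$, with equality for an eigenbasis. Thus $\operatorname{tr}e^M$ is a maximum of convex functions, and is convex.

Fix $u=u_i$, and put $N=M-suu^\top$ and $g(s)=u^\top e^Nu$. For $0\le r\le1$, Hölder's inequality in an eigenbasis of $N$ gives
$$
u^\top e^{rN}u\le\kappa^{1-r}g(s)^r.
$$
The derivative of the matrix exponential (Duhamel's formula) is
$$
\frac{d}{ds}e^N=-\int_0^1e^{rN}uu^\top e^{(1-r)N}\,dr.
$$
It follows that $\frac d{ds}\operatorname{tr}e^N=-g(s)$ and
$$
-g'(s)=\int_0^1(u^\top e^{rN}u)(u^\top e^{(1-r)N}u)\,dr\le\kappa g(s).
$$
Hence $g(s)\ge e^{-\kappa s}g(0)$ for $s\ge0$. Integrating over $[0,t]$,
$$
\operatorname{tr}e^{M-tuu^\top}\le\operatorname{tr}e^M-\frac{1-e^{-\kappa t}}{\kappa}\,u^\top e^Mu.
$$
Now average over $i$. Since $\sum_iu_iu_i^\top=I$, we have $\sum_iu_i^\top e^Mu_i=\operatorname{tr}e^M$, and the claim follows. $\blacksquare$

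*Proof of Lemma 2(b).* Convexity holds because $\cosh$ is convex and increasing on $[0,\infty)$. The function $\varphi(z)=\cosh\sqrt z=\sum_{j\ge0}z^j/(2j)!$ is also convex and increasing there. The numbers
$$
z_i=\|S\|^2+b^2+2S^\top X_i\ \ge\ \|S+X_i\|^2
$$
lie in the interval with endpoints $(\|S\|\pm b)^2$, and their average is its midpoint. Bounding $\varphi$ by its chord on this interval gives
$$
\frac1D\sum_i\cosh\|S+X_i\|\le\frac1D\sum_i\varphi(z_i)
\le\frac{\cosh(\|S\|+b)+\cosh(\|S\|-b)}2=\cosh b\,\cosh\|S\|.\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

Put $Z=\sum_{i\in\Omega}q_iu_i$ and $\xi=(G^{-1}U_\Omega^\top\mathcal P_\Omega-U^\top)w$. Substitute $x-c=UU^\top(v-c)+q+w$ into the definitions of $\beta$ and $\beta_\Omega$. As in [1], whenever $G$ is invertible,
$$
\beta_\Omega-\beta=G^{-1}Z+\xi,\qquad
\xi\mid\Omega\sim\mathcal N\big(0,\sigma^2(G^{-1}-I)\big). \tag{8}
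$$
The covariance follows from $\mathcal P_\Omega\mathcal P_\Omega^\top=I$ and $G^{-1}U_\Omega^\top\mathcal P_\Omega U=U^\top U=I$.

*The Gram matrix.* Choose $t>0$ with $e^{-\kappa t}=1-\ell$. Lemmas 1 and 2(a), with $X_i=-tu_iu_i^\top$, give $\mathbb E\operatorname{tr}e^{-tG}\le d\,e^{-m\ell/(\kappa D)}$. Let $h(\ell)=\ell+(1-\ell)\log(1-\ell)$. By Markov's inequality,
$$
\mathbb P\{\lambda_{\min}(G)\le1/\rho\}
\le e^{t/\rho}\,\mathbb E\operatorname{tr}e^{-tG}
\le d\,e^{-mh(\ell)/(\kappa D)}\le\varepsilon/2. \tag{9}
$$
The last step is equivalent to $h(\ell)\ge3\ell_0^2/8$. Since $h(0)=0$ and $h'(\ell)=-\log(1-\ell)\ge\ell$, we have $h(\ell)\ge\ell^2/2$, which suffices if $\ell\ge\ell_0$. If $\ell\ge3/4$, then $h(\ell)\ge(3-\log4)/4>3/8$, which suffices because $\ell_0\le1$.

*The approximation term.* If $q=0$, then $Z=0$. Otherwise put
$$
b=\sqrt\kappa\,\|q\|_\infty,\qquad s=b\sqrt{2m\log(1/\varepsilon)},\qquad \eta=\frac{s}{mb^2}.
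$$
The vectors $X_i=\eta q_iu_i$ sum to $\eta U^\top q=0$ and have norms at most $\eta b$. Lemmas 1 and 2(b), Markov's inequality, and the bounds $e^y/2\le\cosh y\le e^{y^2/2}$ give
$$
\mathbb P\{\|Z\|>s\}\le\frac{\cosh^m(\eta b)}{\cosh(\eta s)}
\le2e^{m\eta^2b^2/2-\eta s}=2\varepsilon. \tag{10}
$$
Outside the events in (9) and (10),
$$
\|G^{-1}Z\|^2\le\rho^2s^2=\frac{\theta^2}{(1-\ell)^2}\,\frac dm\,\mathsf{coh}(U)\|q\|^2.
$$

*The noise term.* Given any $\Omega$ outside the event in (9), the covariance of $\xi$ has all eigenvalues at most $\sigma^2(\rho-1)$. In its eigenbasis, $\|\xi\|^2$ is therefore bounded by $\sigma^2(\rho-1)$ times a $\chi_d^2$ variable. So
$$
\|\xi\|^2\le\sigma^2(\rho-1)Q_d(\varepsilon/2),
$$
except with conditional probability at most $\varepsilon/2$.

The three failure probabilities sum to at most $3\varepsilon$. The inequality $\|G^{-1}Z+\xi\|^2\le2\|G^{-1}Z\|^2+2\|\xi\|^2$ now gives (5). $\blacksquare$

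## Appendix C: Proof of Theorem 2

Since $\mathsf{coh}(U)=1$, we have $\operatorname{tr}G\le md/D$. So at least $k$ eigenvalues of $G$ are at most $2m/D$.

Condition on $\Omega$. By (8), the components of $\beta_\Omega-\beta$ along $k$ corresponding orthonormal eigenvectors are independent Gaussian variables. Each has variance at least
$$
\sigma^2\Big(\frac D{2m}-1\Big)\ge\frac{\sigma^2D}{4m}.
$$
Among intervals of a given length, a centered Gaussian law gives the most mass to the centered one. Hence each squared component, whatever its mean, stochastically dominates $\frac{\sigma^2D}{4m}\chi_1^2$. Summing over the $k$ independent components proves the theorem. $\blacksquare$
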